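\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,natbib,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{3}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\begin{frontmatter}

\title{Global Deadbeat Tracking on $\mathcal{S}^{3}$ in Three Samples with Unsaturated Torque}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Attitude tracking on the unit quaternion group is studied when the feedback torque is held constant over intervals of an arbitrary length $h$. For a fully actuated rigid body with known inertia and no torque limit, three constant torques are first shown to transfer any state to any other. Two suffice unless the relative attitude lies on one of two circles, whereas one suffices only on a null set. Next, using feedforward and a three-sample preview of the reference, a sampled controller is obtained whose tracking error vanishes for $t\ge 3h$ from every initial state. If $h$ times the reference rate stays below a constant depending only on the inertia, the zero error is also uniformly stable. The proof is topological and does not give the torques in closed form.
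\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Geometric sliding mode control places the sliding surface inside the state manifold of a mechanical system. It has been developed on $SO(3)$ \citep{gomez} and on general Lie groups \citep{espLie}. On the unit quaternions, \citet{esp} construct a sliding subgroup and a controller that approaches it exponentially. Their main theorem states that, for known inertia and unrestricted torque, the zero tracking error is almost globally asymptotically stable.

Continuous feedback cannot make this stability global \citep{bhat}. Hybrid and discontinuous laws achieve global asymptotic tracking \citep{mayhew} and global finite-time or fixed-time tracking \citep{gui,zhou}. Fixed-time sliding mode control with pointing constraints is treated in \citet{barman}. All these laws measure the state and update the torque continuously.

Less is known when the torque is held between samples. General methods give semiglobal practical stability, with a period that depends on the initial conditions and on the required accuracy \citep{clarke,nesic}. For the rigid body, \citet{mattioni} obtain asymptotic stabilization with a controller expanded in powers of the period. \citet{kalabic} obtain global asymptotic stabilization of a discretized model by predictive control with a long enough horizon. The sampled counterpart of a sliding mode is exact arrival in finitely many steps \citep{drakunov}. Achieving it globally at a fixed period is difficult, because the body may tumble arbitrarily often during one sample while the torque turns with it.

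In this paper we strengthen the theorem of \citet{esp} from almost global asymptotic convergence under continuous feedback to exact convergence from every state in three samples. This holds for every inertia and every period $h$. Two samples suffice outside a set of codimension two, and no held feedback does better outside a null set. When $h\sup\|\omega_d\|$ is below a constant depending only on the inertia, the three-sample loop is also uniformly stable. If $\dot\omega_d$ is bounded too, it tolerates small perturbations on each bounded set of initial states. For set points these conditions hold for all $h$. As in \citet{esp}, the inertia is known, the torque is unrestricted, and feedforward is available. In addition, we need the reference three samples ahead. To our knowledge, no bound on the number of samples valid for all states, inertias and periods was available.

The main idea is to use the instability of the intermediate principal axis. A single constant torque can spin the body up, let it flip, and spin it down again. The flip is the tennis racket effect \citep{ashbaugh}, and motion under constant body-fixed torque is a classical subject \citep{bodewadt,livneh}. Applying several held inputs per measurement is the multirate technique of \citet{monaco}, and the use of a clock to tolerate measurement errors goes back to \citet{sontag}. Our contribution is the global steering result and the tracking theorem that follows from it.

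Section~\ref{sec2} gives the model and a normal form. Section~\ref{sec3} solves the steering problem, and Section~\ref{sec4} presents the controller and the main theorem. Two examples are given in Section~\ref{sec5}, and Section~\ref{sec6} concludes. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\subsection{Notation}

Vectors of $\R^3$ are identified with pure quaternions, and juxtaposition denotes the quaternion product. The rotation matrix of $q\in\Sph$ is defined by $R(q)v=qvq^{-1}$. For a unit vector $n$, put $r_n(\theta)=\cos(\theta/2)+n\sin(\theta/2)$. If $e$ and $k$ are orthonormal, then $r_k(\pi)=k$ and $k\,r_e(\theta)=r_e(-\theta)k$. The Euler angle map is
\[
E(\alpha,\chi,\theta)=r_e(\alpha)r_k(\chi)r_e(\theta).
\]
It is $4\pi$-periodic in each argument. Its restriction to $\R\times(0,\pi)\times\R$ is a covering of $\{g:R(g)e\neq\pm e\}$, and $\chi$ is the angle between $e$ and $R(g)e$.

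Suppose that a continuous $\Sph$-valued map equals $E(\alpha,\chi,\theta)+o(1)$ uniformly, where the angles are continuous and $\chi$ stays in a fixed compact subset of $(0,\pi)$. By the covering property and periodicity, the map then has continuous \emph{exact Euler angles} $(\tilde\alpha,\tilde\chi,\tilde\theta)=(\alpha,\chi,\theta)+o(1)$. The letter $C$ denotes positive constants that may change between formulas.

\section{Rotational motion under held torque}\label{sec2}

The attitude $q\in\Sph$ and the body angular velocity $\omega\in\R^3$ satisfy
\begin{equation}\label{plant}
\dot q=\tfrac12 q\omega,\qquad M\dot\omega=(M\omega)\times\omega+\tau,
\end{equation}
where $M=M^T>0$. The Lagrangian model of \citet{esp} is an equivalent form of \eqref{plant}. Since $\|M\omega\|$ changes at a rate of at most $\|\tau\|$, solutions exist for all time under locally bounded torque.

The \emph{increment} of a motion on $[t',t'']$ is $q(t')^{-1}q(t'')$. It depends only on $\omega(\cdot)$, and increments of consecutive motions multiply. Fix $h>0$. An \emph{$N$-sample transfer} for the data $(\omega_0,\omega_f,g)$ is a list of $N$ constant torques, each applied for a time $h$, that takes $\omega_0$ to $\omega_f$ with increment $g$.

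\begin{lem}[\textbf{Normal form}]\label{normal}
Let $M$ have eigenvalues $\lambda_1<\lambda_2<\lambda_3$ and right-handed principal axes $e_1,e_2,e_3$. Put $e=e_2$ and
\[
\gamma_1=\frac{\lambda_3-\lambda_2}{\lambda_1},\quad
\gamma_2=\frac{\lambda_3-\lambda_1}{\lambda_2},\quad
\gamma_3=\frac{\lambda_2-\lambda_1}{\lambda_3},\quad
\kappa=\sqrt{\gamma_1\gamma_3},\quad
v_\pm=\frac{\sqrt{\gamma_1}\,e_1\mp\sqrt{\gamma_3}\,e_3}{\kappa\sqrt{\gamma_2}}.
\]
Write $\omega=pv_++mv_-+(y/\kappa)e$ and $M^{-1}\tau=av_++bv_-+(c/\kappa)e$. Then
\begin{equation}\label{nf}
\dot p=yp+a,\qquad \dot m=-ym+b,\qquad \dot y=m^2-p^2+c,
\end{equation}
and $n_+=\kappa Mv_+/\lambda_2$ is a unit vector orthogonal to $e$. A motion on $[0,T]$ with constant torque and increment $\Gamma$ yields two further motions:
\begin{enumerate}
\item its \emph{swap} $(m,p,-y)(t)$, with torque $(b,a,-c)$ and increment $e_1\Gamma e_1^{-1}$;
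\item its \emph{reversal} $(p,m,-y)(T-t)$, with torque $(-a,-b,c)$ and increment $e\Gamma^{-1}e^{-1}$.
\end{enumerate}
\end{lem}
\begin{pf}
In principal axes the unforced equations are $\dot\omega_1=-\gamma_1\omega_2\omega_3$, $\dot\omega_2=\gamma_2\omega_1\omega_3$ and $\dot\omega_3=-\gamma_3\omega_1\omega_2$. Substitution gives \eqref{nf}. The identity $\lambda_1^2\gamma_1+\lambda_3^2\gamma_3=\lambda_2^2\gamma_2$ gives $\|n_+\|=1$. Both transformed curves solve \eqref{nf} with the stated torques, and their attitudes are $e_1q(t)e_1^{-1}$ and $e\,q(T-t)e^{-1}$.
\end{pf}

When the moments are distinct, we take $k=n_+\times e$ in the Euler angle map.

\section{Steering with Constant Torques}\label{sec3}

\subsection{Flip Arcs}

Assume that the moments are distinct. We construct motions that begin at high speed partway through a flip, complete the flip, and then slow down. Fix $K\ge1$ and $\delta\in(0,\pi/2)$. For large $\bar\rho$, let $x=(\rho,\chi,a,b,c,m_T,y_T)$ range over the set
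\begin{equation}\label{range}
\begin{gathered}
\rho\in[\bar\rho,3\bar\rho],\qquad \chi\in[\delta,\pi-\delta],\qquad |m_T|,|y_T|\le K,\\
|a|\le\rho^{5/8},\qquad |b|\le K\rho,\qquad \rho/(2h)\le c\le 4\rho/h .
\end{gathered}
\end{equation}
Let $\mathcal K$ be the closed convex set of functions $\mu\in C[0,3h]$ with $0\le\mu\le\bar\rho^{\,9/8}$ and $\int_0^{3h}\mu\le\bar\rho^{\,3/4}$. Given $\mu\in\mathcal K$, solve
\begin{equation}\label{aux}
\dot p=yp+a,\qquad \dot y=\mu-p^2+c,\qquad (p,y)(0)=\rho(\sin\chi,-\cos\chi).
\end{equation}
Put $t_1=\rho^{-3/4}$, and let $T$ be the first time after $t_1$ at which $y=y_T$. Solve $\dot m=-ym+b$ backward from $m(T)=m_T$, and define
\[
\mathcal T(\mu,x)(t)=m(\min\{t,T\})^2 .
\]
A fixed point $\mu=\mathcal T(\mu,x)$ gives a solution of \eqref{nf} on $[0,T]$, which we call an \emph{arc}. In this subsection, limits are taken as $\bar\rho\to\infty$, uniformly in $\mu$ and $x$. Constants may depend on $M,h,K,\delta$.

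\begin{lem}[\textbf{Flip arcs}]\label{arc}
For large $\bar\rho$, the map $\mathcal T$ is well defined and continuous, and its image is a relatively compact subset of $\mathcal K$. Every arc has the following properties.
\begin{enumerate}
\item $T=\rho/c+o(1)$.
\item $\rho\,m(0)=-b\,(\chi/\sin\chi+o(1))+o(1)$.
\item $p(T)=aI+o(1)$, where $I\ge\rho^{-1/2}/C$. If $|b|\le1$, then $I=(1+o(1))\sqrt{\pi/(2c)}$.
\item The increment is
\begin{equation}\label{inc}
\Gamma=r_k(\chi)\,r_e(\theta)\,\Lambda(b/c)+o(1),\qquad \theta=-\frac{\rho T}{2\kappa}+o(\rho).
\end{equation}
Here $\theta$ depends continuously on $(\mu,x)$. The map $\Lambda:\R\to\Sph$ is continuous, depends only on $M$, and satisfies $\Lambda(0)=1$.
\end{enumerate}
\end{lem}

\begin{pf}
Put $\varphi(t)=\int_0^ty$.

\emph{Step 1: the flip.} By \eqref{aux}, $\ell=\sqrt{p^2+y^2}$ changes at a rate $O(\rho^{9/8})$. Thus the solution exists on $[0,3h]$, and $\ell=\rho+O(\rho^{3/8})$ on $[0,t_1]$. On this interval write $(p,y)=\ell(\sin\psi,-\cos\psi)$ and $w=\tan(\psi/2)$, with $\psi(0)=\chi$. Then
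\[
\dot w=-\Big(\ell-\frac{c+\mu}{\ell}\Big)w+\frac{a(1-w^2)}{2\ell}
=-\rho(1+o(1))w+O(\rho^{-3/8})(1+w^2).
\]
Hence $w$ stays bounded and $|w|\le C\ee^{-\rho t/2}+C\rho^{-11/8}$. It follows that
\[
\psi(t_1)=o(1),\qquad p(t_1)=O(\rho^{-3/8}),\qquad y(t_1)=-\rho+O(\rho^{3/8}).
\]
Moreover, $y\le-\rho/2$ on $[C/\rho,t_1]$, so
\begin{equation}\label{ker1}
\ee^{\varphi(t)-\varphi(s)}\le C\ee^{-\rho(t-s)/2},\qquad 0\le s\le t\le t_1 .
\end{equation}
In the time $\rho t$, the angle $\psi$ approaches the solution of $\psi'=-\sin\psi$ on bounded intervals, and $\ee^\varphi$ approaches $\sin\psi/\sin\chi$. Using \eqref{ker1} to bound the tail of the integral, we get
\begin{equation}\label{flipint}
\rho\int_0^{t_1}\ee^{\varphi}\,dt=\frac{\chi}{\sin\chi}+o(1).
\end{equation}

\emph{Step 2: slowing down.} After $t_1$, as long as $p^2\le c/2$ and $y\le y_T$, we have $\dot y\ge c/2$. Therefore $\varphi(t)-\varphi(s)\le3hK-c(t-s)^2/4$ for $t_1\le s\le t$. The formula
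\begin{equation}\label{pform}
p(t)=\ee^{\varphi(t)-\varphi(t_1)}p(t_1)+a\int_{t_1}^t\ee^{\varphi(t)-\varphi(s)}ds
\end{equation}
then gives $p=O(\rho^{1/8})$. So the condition $p^2\le c/2$ persists, and
\begin{equation}\label{yform}
y(t)=-\rho+ct+O(\rho^{3/4}).
\end{equation}
Thus $T$ exists and equals $\rho/c+o(1)<3h$, which proves (1). Since $y$ increases on $[t_1,T]$ and $\dot y(T)>0$, the time $T$ is continuous in $(\mu,x)$. Hence $\mathcal T$ is continuous.

Write $\Delta=T-t$. On $[t_1,T]$ we have $y\le K-c\Delta/2$, and so
\[
\ee^{\varphi(t)-\varphi(s)}\le C\exp\Big(-\frac c4\big((T-s)^2-(T-t)^2\big)\Big),\qquad t_1\le s\le t\le T.
\]
Integration gives
\begin{equation}\label{ker2}
\int_{t_1}^t\ee^{\varphi(t)-\varphi(s)}ds+\int_t^T\ee^{\varphi(s)-\varphi(t)}ds\le\frac{C}{\sqrt\rho+\rho\Delta}.
\end{equation}
By \eqref{pform}, $\int_{t_1}^T|p|=O(\rho^{-3/8}\log\rho)=o(1)$.

\emph{Step 3: the variable $m$.} Since $(\ee^\varphi m)^{\displaystyle\cdot}=b\ee^\varphi$, estimate \eqref{ker2} yields
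\begin{equation}\label{mbound}
|m|\le C+\frac{C|b|}{\sqrt\rho+\rho\Delta}\qquad\text{on }[t_1,T].
\end{equation}
In particular $m(t_1)=O(1)$, and \eqref{ker1} then gives $m=O(1)$ on $[0,t_1]$. Hence $m^2=O(\rho)$ and $\int m^2=O(\sqrt\rho)$, so $\mathcal T$ maps into $\mathcal K$. For fixed $\bar\rho$ its values have a common Lipschitz constant, which gives relative compactness. Property (2) follows from \eqref{ker1}, \eqref{flipint} and
\[
m(0)=\ee^{\varphi(t_1)}m(t_1)-b\int_0^{t_1}\ee^\varphi\,dt.
\]

From now on consider an arc, so that $\mu=m^2$ on $[0,T]$. On $[t_1,T]$ we then have $c/2\le\dot y\le C\rho$, and $\dot y=c(1+o(1))$ if $|b|\le1$. Together with $|y(T)|\le K$, these bounds give (3) for $I=\int_{t_1}^T\ee^{\varphi(T)-\varphi(s)}ds$.

\emph{Step 4: the attitude.} Fix $N\ge1$ and put $t_*=T-N/\sqrt c$. We treat three intervals. The constants in the terms $O(N^{-2})$ will not depend on $N$.

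On $[0,t_1]$, apply Lemma~\ref{frame} with $l=e$ and $F=r_k(\psi)$, so that $n=e\cos\psi-n_+\sin\psi$. The vector $\omega'=\omega-mv_-$ satisfies $M\omega'=-(\lambda_2\ell/\kappa)n$. It also solves Euler's equation with torque coordinates $(a,0,c+m^2)=O(\rho)$. The component of that equation orthogonal to $n$ gives $\dot n+\omega'\times n=O(1)$. As $m=O(1)$, also $\dot n+\omega\times n=O(1)$. The increment on this interval is therefore
\[
r_k(\chi)r_e(\theta_0)+o(1),\qquad \theta_0=\int_0^{t_1}\omega^Tn\,dt=O(\rho^{1/4}).
\]

On $[t_1,t_*]$ we have $y\le-c\Delta/4$. The function $\tilde m=m-b/y$ satisfies
\[
\dot{\tilde m}=-y\tilde m+b\dot y/y^2,\qquad |b\dot y/y^2|\le C\Delta^{-2},\qquad |\tilde m(t_*)|\le C\sqrt c/N .
\]
Solve this equation backward from $t_*$, exchange the order of integration, and use \eqref{ker2}. The result is
\[
\int_{t_1}^{t_*}|\tilde m|\,dt\le\frac{C}{N^2}+C\int_{N/\sqrt c}^\infty\frac{d\Delta}{\rho\Delta^3}=O(N^{-2}).
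\]
Now write
\[
\omega=(y/\kappa)(e+\zeta v_-)+\tilde mv_-+pv_+,\qquad \zeta=\kappa b/y^2 .
\]
The function $\zeta$ is monotone and $O(N^{-2})$, and $\int|y|\zeta^2dt=O(N^{-2})$. Let $n$ be the unit vector along $e+\zeta v_-$, and let $F$ be the shortest rotation taking $e$ to $n$. Its axis is parallel to $e\times v_-$. Both $\int\|\dot n+\omega\times n\|$ and $\int|\omega^Tn-y/\kappa|$ are $O(N^{-2})+o(1)$. By Lemma~\ref{frame}, the increment on this interval is
\[
r_e\Big(\kappa^{-1}\int_{t_1}^{t_*}y\,dt\Big)+O(N^{-2})+o(1).
\]

On $[t_*,T]$, use the time $\sqrt c\,(t-T)\in[-N,0]$. Since $p/\sqrt c=o(1)$, the pair $(m,y)/\sqrt c$ differs by $o(1)$ from the solution of
\[
Z'=-YZ+B,\qquad Y'=1+Z^2,\qquad Z(0)=Y(0)=0,\qquad B=b/c .
\]
This solution exists for all time, because $(Y^2+Z^2)'=2Y+2BZ$. Write the increment of $Zv_-+(Y/\kappa)e$ on $[-N,0]$ as $r_e(\kappa^{-1}\int_{-N}^0Y)\Lambda_N(B)$. Then $\Lambda_N$ is continuous and $\Lambda_N(0)=1$.

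Put $\theta=\theta_0+\kappa^{-1}\int_{t_1}^Ty$. Multiplying the three increments gives, for each fixed $N$,
\begin{equation}\label{cauchy}
r_e(-\theta)r_k(-\chi)\Gamma=\Lambda_N(b/c)+O(N^{-2})+o(1).
\end{equation}
By Schauder's theorem, an arc exists for every $x$ in \eqref{range}. The left side of \eqref{cauchy} does not involve $N$, and $K$ is arbitrary. Comparing two values of $N$ thus shows that $\Lambda_N$ is uniformly Cauchy on bounded sets. Its limit $\Lambda$ satisfies \eqref{inc}. The estimate for $\theta$ follows from \eqref{yform} and (1).
\end{pf}

\subsection{Transfers in Two Samples}

\begin{lem}[\textbf{Two-sample transfer}]\label{two}
For every $M$ and $h$, there are a principal axis $e$ and a continuous map $\bar e:\R^3\to\mathcal S^2$ with the following property. Define
\[
\Sigma(\omega_0)=\big\{g\in\Sph:\ R(g)^Te\in\{e,\bar e(\omega_0)\}\big\},
\]
a union of at most two great circles. All data $(\omega_0,\omega_f,g)$ with $g\notin\Sigma(\omega_0)$ admit a two-sample transfer. In a neighborhood of such data, the torques can be chosen with a common bound.
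\end{lem}

\begin{pf}
\emph{Case 1: distinct moments.} Let $(p_0,m_0,y_0)$ and $(p_f,m_f,y_f)$ be the coordinates of $\omega_0$ and $\omega_f$. For $\chi\in[0,\pi]$, with $\sin\chi/\chi=1$ at zero, define
\[
W(\chi)=e_1\,\Lambda\Big(hp_0\frac{\sin\chi}{\chi}\Big)^{-1},\qquad \bar e(\omega_0)=R(W(0))e .
\]
Let $\chi_*(\chi)\in[0,\pi]$ be the angle between $R(g)^Te$ and $R(W(\chi))e$. Since $R(W(\pi))e=-e$ and $g\notin\Sigma(\omega_0)$, the function $f(\chi)=\chi_*(\chi)-\chi$ satisfies $f(0)>0>f(\pi)$.

Take a small $\epsilon>0$. Let $\chi_+$ be the first point where $f=-\epsilon$, and let $\chi_-$ be the last earlier point where $f=\epsilon$. On $[\chi_-,\chi_+]$ we have $|f|\le\epsilon$, so both $\chi$ and $\chi_*$ stay in $(0,\pi)$. Because $R(ke_1)e=e$, path lifting gives continuous functions $\alpha_*,\theta_*$ on this interval with
\begin{equation}\label{target}
(ke_1)^{-1}g\,W(\chi)=E\big(\alpha_*(\chi),\chi_*(\chi),\theta_*(\chi)\big).
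\end{equation}

Consider three arcs with parameters
\begin{align*}
x^{(1)}&=(P,\pi/2,-a,-b,c,\ m_0,\ -y_0),\\
x^{(2)}&=(P,\pi/2,a,b,c,\ \rho\sin\chi,\ \rho\cos\chi),\\
x^{(3)}&=(\rho,\chi,a',b',c',\ p_f,\ -y_f),
\end{align*}
where $P\in[\bar P,3\bar P]$, $\rho\in[\bar\rho,3\bar\rho]$ and $\chi\in[\chi_-,\chi_+]$. The constants are chosen in order. First fix $K$ larger than $1$ plus the absolute values of all coordinates of $\omega_0$ and $\omega_f$. Next take $\bar\rho$ large. Finally take $\bar P$ large, applying Lemma~\ref{arc} to the first two arcs with $\max\{K,3\bar\rho\}$ in place of $K$. All errors $o(1)$ below can be made as small as required in this way.

The first sample consists of the reversal of arc 1 followed by arc 2. Both pieces have the same torque $(a,b,c)$. The second sample is the swap of arc 3. In the coordinates $(p,m,y)$, the three pieces run as follows:
\begin{align*}
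(p^{(1)}(T_1),m_0,y_0)&\longrightarrow(P,m^{(1)}(0),0),\\
(P,m^{(2)}(0),0)&\longrightarrow(p^{(2)}(T_2),\rho\sin\chi,\rho\cos\chi),\\
(m^{(3)}(0),\rho\sin\chi,\rho\cos\chi)&\longrightarrow(p_f,p^{(3)}(T_3),y_f).
\end{align*}
They form a two-sample motion from $\omega_0$ to $\omega_f$ when the six mismatches below vanish. We apply Lemma~\ref{miranda} to the product of the three maps $\mathcal T$, pairing each mismatch with one coordinate of a box.
\begin{center}
\begin{tabular}{llll}
\toprule
Coordinate & Range & Mismatch & Value from Lemma~\ref{arc}\\
\midrule
$c/P$ & $[1/h,4/h]$ & $T_1+T_2-h$ & $2P/c-h+o(1)$\\
$b$ & $[-1,1]$ & $P\big(m^{(1)}(0)-m^{(2)}(0)\big)$ & $\pi b+o(1)$\\
$a/P^{5/8}$ & $[-1,1]$ & $p^{(1)}(T_1)-p_0$ & $-aI_1-p_0+o(1)$\\
$c'/\rho$ & $[1/(2h),2/h]$ & $T_3-h$ & $\rho/c'-h+o(1)$\\
$b'/\rho$ & $[-K,K]$ & $m^{(3)}(0)-p^{(2)}(T_2)$ & $p_0-(b'/\rho)\chi/\sin\chi+o(1)$\\
$a'/\rho^{5/8}$ & $[-1,1]$ & $p^{(3)}(T_3)-m_f$ & $a'I_3-m_f+o(1)$\\
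\bottomrule
\end{tabular}
\end{center}
The fifth value is computed where the third mismatch vanishes. There $aI_1=-p_0+o(1)$, and $I_2/I_1=1+o(1)$ gives $p^{(2)}(T_2)=-p_0+o(1)$. Each mismatch has opposite strict signs at the two ends of its range. For the third and sixth rows this follows from $P^{5/8}I_1\to\infty$ and $\rho^{5/8}I_3\to\infty$. For the fifth it follows from $\chi/\sin\chi\ge1$.

Where all six vanish, $b'/c'=hp_0\sin\chi/\chi+o(1)$ and $b/c=o(1)$. By Lemma~\ref{normal} and \eqref{inc}, the increment of the first sample is
\[
r_e(-\theta_1)\,r_k(\pi/2)\,r_k(\pi/2)\,r_e(\theta_2)+o(1)=k\,r_e(\theta_1+\theta_2)+o(1).
\]
The increment of the second is $e_1r_k(\chi)r_e(\theta_3)W(\chi)^{-1}+o(1)$. Their product $\Gamma$ therefore satisfies
\begin{equation}\label{total}
(ke_1)^{-1}\Gamma\,W(\chi)=E(-\theta_1-\theta_2,\chi,\theta_3)+o(1).
\end{equation}
The exact Euler angles of the left side are
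\[
\tilde\alpha=\frac{Ph}{2\kappa}+o(P),\qquad \tilde\chi=\chi+o(1),\qquad \tilde\theta=-\frac{\rho h}{2\kappa}+o(\rho).
\]
Let $A_1,A_2\in4\pi\mathbb Z$ be nearest to $\bar Ph/\kappa$ and $-\bar\rho h/\kappa$. Pair the remaining coordinates $P,\chi,\rho$ with the mismatches
\[
\tilde\alpha-\alpha_*(\chi)-A_1,\qquad \tilde\chi-\chi_*(\chi),\qquad \tilde\theta-\theta_*(\chi)-A_2 .
\]
These also have opposite strict signs on opposite faces, since $\alpha_*$ and $\theta_*$ are bounded and $f(\chi_\pm)=\mp\epsilon$. Lemma~\ref{miranda} gives a common zero of all nine mismatches. At this zero, \eqref{target} yields $\Gamma=g$.

\emph{Case 2: a repeated moment.} Choose $e$ so that the two transverse moments equal $\lambda_\perp$, let $\lambda_e$ be the axial moment, and set $\bar e=-e$. Identify $e^\perp$ with $\mathbb C$ so that $iz=e\times z$, and let $k$ correspond to $1$. With $\omega=ye+z$ and now $\kappa=\lambda_e/\lambda_\perp-1$, the equations are
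\[
\dot y=c,\qquad \dot z=i\kappa yz+u,
\]
where $c\in\R$ and $u\in\mathbb C$ are arbitrary constants on each sample. Prescribe $\omega(h)=Xe+\rho\ee^{i\sigma}$. Then $y$ is piecewise linear through $y_0,X,y_f$. Put
\[
\varphi(t)=\kappa\int_0^ty,\qquad J_1(t)=\int_0^t\ee^{-i\varphi}\quad(0\le t\le h),\qquad J_2(t)=\int_t^{2h}\ee^{-i\varphi}\quad(h\le t\le2h).
\]

For large $X$, each $J_j$ stays in an open half-plane bounded by a line through $0$, apart from its simple zero at $t=0$ or $t=2h$. If $\kappa=0$, this is clear for every $X$. Otherwise, completing the square shows that $J_j(t)$ is a nonzero constant times $\int_{v_0}^{v}\ee^{\pm is^2/2}ds$, where $v>v_0$ and $v_0\to0$ as $X\to\infty$. The Fresnel integral $\int_0^v\cos(s^2/2)ds$ increases on $[-1,1]$ and has a positive infimum on $[1,\infty)$. Hence $\int_{v_0}^v\cos(s^2/2)ds>0$ for small $|v_0|$, which proves the claim.

In particular $J_j(h)\ne0$, so the three prescribed velocities determine both torques. Variation of constants gives
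\[
z=\rho\ee^{i\sigma}w+z_*,\qquad w(t)=\ee^{i(\varphi(t)-\varphi(h))}J_j(t)/J_j(h)\quad\text{on sample }j,
\]
where $z_*$ is independent of $\rho$ and $\sigma$. Write $w=|w|\ee^{i\eta}$, with $\eta(h)=0$ and $\eta$ smooth on each closed sample. By the half-plane property, the continuous function $D(X)=\eta(2h)-\eta(0)$ satisfies
\begin{equation}\label{wind}
D(X)=\kappa hX+O(1)\qquad\text{as }X\to\infty .
\end{equation}

On each sample apply Lemma~\ref{frame} with $l=k$ and $F=r_e(\sigma+\eta)$. Both $\xi$ and $\dot\theta-\rho|w|$ are smooth and independent of $\rho$. Integration by parts, away from a short interval at the zero of $w$, shows that $\max\|G\|\to0$ as $\rho\to\infty$. This is uniform in $\sigma$ and in $X$ on compact sets. The two increments are thus
\begin{equation}\label{syminc}
E(\sigma+\eta(0),\theta_1,-\sigma)+o(1),\qquad E(\sigma,\theta_2,-\sigma-\eta(2h))+o(1),
\end{equation}
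where each $\theta_j$ is affine in $\rho$ with positive slope.

Suppose $\kappa\ne0$. For a large integer $N$, use the parameters $\alpha=\sigma+\eta(0)$, $\chi=\theta_1+\theta_2-4\pi N$ and $X$. As $N\to\infty$, the total increment is $E(\alpha,\chi,-\alpha-D(X))+o(1)$. Write $g=E(\alpha_*,\chi_*,\theta_*)$ with $\chi_*\in(0,\pi)$. Let $|\alpha-\alpha_*|\le1$, and let $\chi$ range over a small interval centered at $\chi_*$. By \eqref{wind}, the range of $X$ can be chosen so that $D(X)+\alpha_*+\theta_*-A$ exceeds $2$ at one end and is below $-2$ at the other, for some $A\in4\pi\mathbb Z$. Lemma~\ref{miranda}, applied to $\tilde\alpha-\alpha_*$, $\tilde\chi-\chi_*$ and $\tilde\theta-\theta_*+A$, gives the transfer.

If $\kappa=0$, every axis is a symmetry axis. The computation with $X=\sigma=0$ shows that the midpoint velocity $\rho n$ produces the increment $r_n(\theta)+o(1)$, uniformly over unit vectors $n$, where $\theta=\rho h+hn^T(\omega_0+\omega_f)/2$. Since $g\ne\pm1$, every $g'$ near $g$ equals $r_{n(g')}(\vartheta(g'))$ for continuous functions $n$ and $\vartheta$. Choose $\rho$ so that $\theta=\vartheta(g')+4\pi N$. The increment is then $g'+o(1)$, and Lemma~\ref{miranda} applies on a small coordinate box about $g$.

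In each case the estimates are uniform for nearby data, and the sign conditions hold with a margin. The same compact parameter box therefore serves all nearby data, which gives the common torque bound.
\end{pf}

\subsection{Transfers in Three Samples}

\begin{lem}[\textbf{Three-sample transfer}]\label{three}
For every $M$ and $h$, all data $(\omega_0,\omega_f,g)$ admit a three-sample transfer. On each compact set of data, the torques can be chosen with a common bound.
\end{lem}
\begin{pf}
We first choose the last sample, leaving its initial velocity free. For any $\theta\in\R$ and $\chi\in(0,\pi)$, there are one-sample motions ending at $\omega_f$ whose increments $\Gamma$ are arbitrarily close to $E(\sigma,\chi,\theta)$, where $\sigma$ does not depend on $\chi$. For a repeated moment this is the second formula in \eqref{syminc}. For distinct moments take $\sigma=0$ and an arc with $b=0$, $m_T=m_f$ and $y_T=y_f$. As in Case 1, Lemma~\ref{miranda} with the coordinates $c/\rho$, $a/\rho^{5/8}$ and $\rho$ gives $T=h$, $p(T)=p_f$ and the prescribed $\theta$ modulo $4\pi$.

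Put $v=R(g)^Te$, and choose $\theta$ so that $R(r_e(\theta))v$ is not parallel to $k$. As $\chi$ varies, $R(E(\sigma,\chi,\theta))v$ takes infinitely many values. We can therefore arrange that $R(\Gamma)v\notin\{e,\bar e(\omega_0)\}$, which means $g\Gamma^{-1}\notin\Sigma(\omega_0)$. Lemma~\ref{two} supplies the first two samples.

For nearby data, keep the last torque fixed. The data for the first two samples then vary continuously, so the torques are locally bounded by Lemma~\ref{two}. A finite cover gives the bound on compact sets.
\end{pf}

\section{Attitude tracking control}\label{sec4}

\subsection{Control Objectives}

Let $\dot q_d=\frac12q_d\omega_d$, with $\omega_d$ continuously differentiable. Define the feedforward torque and the tracking error by
\[
\tau_d=M\dot\omega_d-(M\omega_d)\times\omega_d,\qquad q_e=q_d^{-1}q,\qquad \varepsilon=(q_e-1,\ \omega-\omega_d).
\]
The equilibrium $(q_e,\dot q_e)=(1,0)$ considered by \citet{esp} is $\varepsilon=0$. For bounded $\omega_d$ the two errors have equivalent norms, since $2\|\dot q_e\|=\|\omega-R(q_e)^T\omega_d\|$. We seek to reach $\varepsilon=0$ with a torque of the form
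\begin{equation}\label{hold}
\tau(t)=\beta_j\tau_d(t)+u_j,\qquad jh\le t<(j+1)h,\qquad \beta_j\in\{0,1\},\ u_j\in\R^3 .
\end{equation}
Measurements enter only through the held values $\beta_j$ and $u_j$. If $\omega_d$ is constant, the whole torque is piecewise constant.

\subsection{Controller Design}

\begin{lem}[\textbf{Local deadbeat control}]\label{local}
There is $c_M>0$, depending only on $M$, and there are $\varepsilon_0,C>0$, depending only on $M$ and $h$, with the following property. If $h\|\omega_d\|\le c_M$ on $[jh,(j+2)h]$ and $\|\varepsilon(jh)\|\le\varepsilon_0$, then some $u_j,u_{j+1}$, with $\beta_j=\beta_{j+1}=1$, give $\varepsilon((j+2)h)=0$ and
\[
\|u_j\|+\|u_{j+1}\|+\|\varepsilon(t)\|\le C\|\varepsilon(jh)\|,\qquad jh\le t\le(j+2)h.
\]
\end{lem}
\begin{pf}
Use the time $t/h-j\in[0,2]$. Put $\nu=h(\omega-\omega_d)$, $w=h\omega_d$ and $v=h^2M^{-1}u$, and let $\zeta$ be the vector part of $q_e$. Near $q_e=1$,
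\[
\zeta'=\zeta\times w+\tfrac12\big(\sqrt{1-\|\zeta\|^2}\,\nu+\zeta\times\nu\big),\qquad
\nu'=M^{-1}\big((M\nu)\times(w+\nu)+(Mw)\times\nu\big)+v .
\]
The final state is a smooth function of the initial state, the held values $(v_0,v_1)$, and $w\in C([0,2],\R^3)$. It vanishes whenever the initial state and the held values vanish. At the origin, its derivative with respect to $(v_0,v_1)$ is the invertible map
\[
(v_0,v_1)\mapsto\big(\tfrac34v_0+\tfrac14v_1,\ v_0+v_1\big).
\]
By the implicit function theorem, there are held values that zero the final state, are Lipschitz in the initial state uniformly for $\|w\|_\infty\le c_M$, and vanish with it. The scaled equations do not contain $h$, so $c_M$ depends only on $M$. Gronwall's inequality bounds the trajectory.
\end{pf}

The controller works in consecutive blocks of samples, the first starting at $t=0$. It measures the state once, at the start $jh$ of each block, and acts as follows.
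\begin{itemize}
\item[(A)] If $\varepsilon(jh)=0$, it applies $\tau_d$ for two samples. If $\varepsilon(jh)\ne0$ and the hypotheses of Lemma~\ref{local} hold, it applies the two samples of that lemma.
\item[(B)] Otherwise it sets $\beta=0$ and applies a three-sample transfer from the measured state to $(q_d,\omega_d)((j+3)h)$. It selects a transfer with least $\|u_j\|^2+\|u_{j+1}\|^2+\|u_{j+2}\|^2$.
\end{itemize}
The minimum in (B) exists because the set of transfers is closed and, by Lemma~\ref{three}, nonempty. Ties may be broken arbitrarily.

\begin{thm}[\textbf{Global deadbeat tracking}]\label{main}
Let $M=M^T>0$, $h>0$ and the reference be arbitrary. Suppose that $M$ is known, the torque is unrestricted, and the reference is known three samples ahead. The controller {\rm(A)--(B)} has the following properties.
\begin{enumerate}
\item \emph{Convergence.} From every initial state, $\varepsilon(t)=0$ for all $t\ge3h$.
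\item \emph{Stability.} Suppose $h\sup_t\|\omega_d(t)\|\le c_M$. For each $\varrho>0$ there is $C_\varrho$, depending only on $M,h,\varrho$, such that $\|\varepsilon(0)\|\le\varrho$ implies $\|\varepsilon(t)\|\le C_\varrho\|\varepsilon(0)\|$ for all $t\ge0$. Thus $\varepsilon=0$ is globally fixed-time stable, uniformly in the time at which the controller is started.
\item \emph{Robustness.} Suppose, in addition to the condition in {\rm(2)}, that $\dot\omega_d$ is bounded. For each $\varrho>0$ there are $\delta_0,C>0$ such that the following holds. If $\|\varepsilon(0)\|\le\varrho$, and the inertia error, the measurement errors and a measurable disturbance torque all have norm at most $\delta\le\delta_0$, then $\|\varepsilon(t)\|\le C\delta$ for all $t\ge3h$.
\item \emph{Least number of samples.} Modify {\rm(B)} to use a two-sample transfer to the reference whenever one exists. Then {\rm(1)} still holds. Moreover, $\varepsilon(t)=0$ for $t\ge2h$ outside a closed null set of initial states, which contains at most two circles of attitudes for each $\omega(0)$. Conversely, the initial states from which some torque \eqref{hold} gives $\varepsilon(h)=0$ form a null set.
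\end{enumerate}
\end{thm}

\begin{pf}
(1) The first block ends on the reference by time $3h$. Every later block applies $\tau_d$, so the error remains zero.

(2) If $\|\varepsilon(0)\|\le\varepsilon_0$, use Lemma~\ref{local}. If $\varepsilon_0<\|\varepsilon(0)\|\le\varrho$, the data in (B) lie in a compact set determined by $M,h,\varrho$. Lemma~\ref{three} bounds the minimizing torques, and hence the trajectory. Dividing the resulting error bound by $\varepsilon_0$ gives $C_\varrho$.

(3) In each block, compare the true motion with the nominal motion that starts at the measured state and receives the same torque. The nominal motion ends on the reference. The torque is bounded in the first block, as in (2), and uniformly bounded in all blocks of type (A), because $\tau_d$ is bounded. For small $\delta_0$, both motions therefore stay in a fixed compact set during these blocks. Their initial states and vector fields differ by $O(\delta)$. By Gronwall's inequality they remain within $C_1\delta$ of each other, with $C_1$ independent of the block.

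Choose $\delta_0$ so that $(C_1+1)\delta_0\le\varepsilon_0$. At the end of the first block the measured error is at most $(C_1+1)\delta$, so the next block is of type (A). By induction the same holds for all later blocks. In each of them Lemma~\ref{local} bounds the nominal error by a constant times $\delta$, and the true error exceeds it by at most $C_1\delta$.

(4) The proof of (1) is unchanged. By Lemma~\ref{two}, two samples suffice unless $q(0)^{-1}q_d(2h)\in\Sigma(\omega(0))$. This set is closed because $\bar e$ is continuous, and it is null by Fubini's theorem. Conversely, fix $\beta_0\in\{0,1\}$ and integrate \eqref{plant} backward from $(q_d,\omega_d)(h)$. The initial state is a smooth function of $u_0\in\R^3$, so its range is null in the six-dimensional state manifold.
\end{pf}

\begin{rem}
The sliding subgroup of \citet{esp} contains one state over each attitude. Since $\Sigma(\omega_0)$ does not depend on the final velocity, Lemma~\ref{two} shows that this subgroup can be reached exactly in two samples from every state. To stabilize the physical attitude instead of one of its two quaternions, replace the measured $q$ by $-q$ at the start of a block whenever the scalar part of $q_e$ is negative. Parts (1)--(3) then hold with $\|q_e-1\|$ replaced by the distance from $q_e$ to $\{\pm1\}$.
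\end{rem}

Under a torque limit, no bound on the number of samples can hold for all states, because $\|M\omega\|$ changes at a bounded rate. Exact steering nevertheless remains possible at every period.

\begin{prop}[\textbf{Bounded torque}]\label{bounded}
For every $M$ and all $h,U,\varrho>0$, there is $N$ such that all data with $\|\omega_0\|,\|\omega_f\|\le\varrho$ admit an $N$-sample transfer whose torques have norm at most $U$.
\end{prop}
\begin{pf}
Over one sample, the energy $V=\frac12\omega^TM\omega$ changes by $\tau^T\int_0^h\omega$. For a nonzero free motion, $\int_0^h\omega\ne0$. Indeed, in \eqref{nf} the variables $p$ and $m$ keep their signs, and $y$ is constant if both vanish. For a repeated moment, $y$ is constant, and $z$ is constant if $y=0$.

A small torque opposite to this integral therefore lowers $V$. The least change of $V$ over $\|\tau\|\le U$ is a continuous function of $\omega_0$, negative for $\omega_0\ne0$. By compactness, any given neighborhood of $\omega=0$ is reached in a bounded number of samples. Lemma~\ref{local}, with $\omega_d=0$, then stops the body within the torque limit. The same lemma joins any two rest attitudes by a bounded number of short steps.

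For the last leg, bring the final state with its velocity negated to rest, and use the symmetry $(q,\omega)(t)\mapsto(q,-\omega)(-t)$ of \eqref{plant}. Waiting at rest makes the number of samples the same for all data.
\end{pf}

\section{Examples}\label{sec5}

First consider the example simulated by \citet{esp}. The Gershgorin discs of its inertia matrix are disjoint, so the moments are distinct. Its reference $\omega_d=[0,0,0.1]^T$ rad/s is constant. Theorem~\ref{main} therefore gives exact tracking from time $3h$ on, for every $h$ and every initial state, with a torque that is entirely piecewise constant. The stability and robustness statements apply when $0.1h\le c_M$, however fast the body spins initially.

The second example shows that part (2) needs some restriction on $h\|\omega_d\|$. Let $M=I_3$ and $\omega_d=\Omega e$ with $\Omega h=2\pi$, so that $\tau_d=0$. Let $\zeta,\nu\in\mathbb C$ be the transverse parts of $q_e$ and $\omega-\omega_d$. Then
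\[
\dot\zeta=-i\Omega\zeta+\tfrac12\nu+O(\|\varepsilon\|^2),
\]
and $\dot\nu$ is constant on each sample. Integration shows that $2i\Omega\zeta-\nu$ changes only by $O(\sup\|\varepsilon\|^2)$ between sampling instants, whatever the held torque. Properties (1) and (2) together would force its initial value to be $O(\|\varepsilon(0)\|^2)$. This fails for $q_e(0)=1$ and a small transverse velocity error. Hence no controller of the form \eqref{hold} has both properties for this reference.

\section{Conclusions}\label{sec6}

For every inertia and sampling period, three unrestricted constant torques connect any two states of a rigid body. With known inertia, feedforward and a three-sample preview, this turns almost global asymptotic tracking into exact tracking from every state. The loop is uniformly stable when the reference turns little during one sample. Two samples suffice for almost every state, and this number cannot be lowered. We have not determined whether the third sample is ever necessary on the exceptional circles. The torques used in the proof are large, and the efficient computation of the minimizing transfer in (B) remains open.

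\appendix
\section{Auxiliary Lemmas}\label{app}

\begin{lem}[\textbf{Moving frame}]\label{frame}
Let $l$ be a unit vector, and let $F:[t',t'']\to\Sph$ be continuously differentiable with $F^{-1}\dot F\perp l$. Put $n=R(F)l$ and $\theta(t)=\int_{t'}^t\omega^Tn$. Let $\xi$ be the component of $R(F)^T\omega+2F^{-1}\dot F$ orthogonal to $l$, and set
\[
L=\tfrac12\int_{t'}^{t''}\|\xi\|,\qquad G(t)=\tfrac12\int_{t'}^tR(r_l(\theta))\xi .
\]
Then $\|\xi\|=\|\dot n+\omega\times n\|$, and the increment $\Gamma$ satisfies
\[
\big\|\Gamma-F(t')\,r_l(\theta(t''))\,F(t'')^{-1}\big\|\le\min\{L,\ (1+L)\max\|G\|\}.
\]
\end{lem}
\begin{pf}
The quaternion $Q=qF$ satisfies $\dot Q=\frac12Q(\dot\theta\,l+\xi)$. Differentiating $R(Q)l=R(q)n$ gives the identity for $\|\xi\|$. The unit quaternion $S(t)=Q(t')^{-1}Q(t)r_l(-\theta(t))$ satisfies $\dot S=S\dot G$ and $S(t')=1$. Hence
\[
S(t'')-1=\int_{t'}^{t''}S\dot G=S(t'')G(t'')-\int_{t'}^{t''}\dot SG .
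\]
These two expressions give the two bounds, because $\Gamma=F(t')S(t'')r_l(\theta(t''))F(t'')^{-1}$.
\end{pf}

The next lemma combines Schauder's theorem with the sign criterion of \citet{mirandaref}. In purely finite-dimensional applications, $\mathcal K$ is a single point.

\begin{lem}[\textbf{Sign criterion}]\label{miranda}
Let $\mathcal K$ be a nonempty closed convex subset of a Banach space, and let $\mathcal D=\prod_{i=1}^d[x_i^-,x_i^+]$. Let $\mathcal T:\mathcal K\times\mathcal D\to\mathcal K$ be continuous with relatively compact image, and put $\mathcal Z_0=\{(\mu,x):\mathcal T(\mu,x)=\mu\}$. For $i=1,\dots,d$, let $f_i:\mathcal Z_{i-1}\to\R$ be continuous, with zero set $\mathcal Z_i$. Suppose that $f_i$ is positive at all points of $\mathcal Z_{i-1}$ on one of the faces $x_i=x_i^\pm$, and negative at all those on the other. Then $\mathcal Z_d\neq\emptyset$.
\end{lem}
\begin{pf}
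Change signs so that $f_i$ is positive on the upper face. Each $\mathcal Z_{i-1}$ is closed, so Tietze's theorem extends $f_i$ continuously to $\mathcal K\times\mathcal D$. Let $\Pi$ be the nearest-point projection onto $\mathcal D$. By Schauder's theorem, the map
\[
(\mu,x)\mapsto\big(\mathcal T(\mu,x),\ \Pi(x-f(\mu,x))\big)
\]
has a fixed point, which lies in $\mathcal Z_0$. Suppose that it lies in $\mathcal Z_{i-1}$. Then $f_i>0$ would force $x_i=x_i^-$, and $f_i<0$ would force $x_i=x_i^+$. Both contradict the sign conditions, so the point lies in $\mathcal Z_i$. Induction completes the proof.
\end{pf}

\end{document}
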